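\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Weighted Poincar\'e inequalities and the CLT]{A note on weighted Poincar\'e inequalities along the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Spectral gap; Weighted Poincar\'e inequality; Central limit theorem.}

\begin{abstract}
Let $\mu$ be a law on the real line with mean $0$ and variance $1$, and let $\mu_n$ be the law of the normalized sum of $n$ independent samples. We study the limit of the optimal constant in the Poincar\'e inequality for $\mu_n$ with weight $(1+bx^2)^a$, $b>0$. If $0<|a|<1$ and $\mu$ satisfies the inequality, the limit is the Gaussian constant, as was known for $a=0$. The exponents $a=\pm1$, for which Bonnefont, Joulin and Ma computed exact spectral gaps, turn out to be critical. For $a=-1$ and every $\mu$, the limit is the minimum of the Gaussian constant and of $1/(4bK^2)$, where $K$ depends only on $\mu$. For bounded perturbations of log-concave laws, $K=\sup_{t\ne0}\Lambda'(t)/t$, where $\Lambda$ is the log-Laplace transform. For $a=1$ a similar formula holds provided $\mu$ satisfies the inequality, and the second term is $b(\beta-1/2)^2$ for the generalized Cauchy distribution of parameter $\beta>3/2$.
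\end{abstract}

\maketitle

\section{Introduction}

Let $\nu$ be a probability measure on $\rr$ and let $w$ be a positive continuous function with $w(x)\le C(1+x^2)$. Let $\CC$ be the space of $C^1$ functions with compactly supported derivative. We write $\lambda(\nu,w)$ for the largest $\lambda\ge0$ such that
\begin{equation}\label{eq:wp}
\lambda\,\Var_\nu(f)\le\int_\rr w\,f'^2\,d\nu,\qquad f\in\CC .
\end{equation}
By cut-off and mollification, one gets the same constant with smooth compactly supported functions, or with all $C^1$ functions in $L^2(\nu)$. For a smooth weight and a smooth density $e^{-V}$, it is the spectral gap of the diffusion operator $wf''+(w'-wV')f'$.

Bonnefont, Joulin and Ma \cite{bjm} computed this gap in two situations. For the standard Gaussian measure $\gamma$ they found
\begin{equation}\label{eq:gauss}
\lambda\Big(\gamma,\frac1{1+bx^2}\Big)=
\begin{cases}1-b&\text{if }0<b<1/2,\\ 1/(4b)&\text{if }b\ge1/2.\end{cases}
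\end{equation}
For the generalized Cauchy distribution, with density proportional to $(1+x^2)^{-\beta}$, and the weight $1+x^2$, they found $2(\beta-1)$ if $\beta>3/2$ and $(\beta-1/2)^2$ if $1/2<\beta\le3/2$. For Cauchy measures in higher dimension, see \cite{bl,nguyen,huguet}.

A Gaussian inequality is often the limit of inequalities for sums of independent variables, and we ask whether this is so for \eqref{eq:gauss}. Throughout, $\mu$ is a \emph{standardized} law, that is, it has mean $0$ and variance $1$. The variables $X_1,X_2,\dots$ are independent with law $\mu$, we set $T_n=X_1+\dots+X_n$, and $\mu_n$ is the law of $T_n/\sqrt n$. Unless otherwise stated, the weight is
$$
w(x)=(1+bx^2)^a,\qquad b>0,\quad -1\le a\le1 .
$$
The two examples above sit at the endpoints of this family. The question is whether $\lambda(\mu_n,w)$ converges to $\lambda(\gamma,w)$.

Without weight, the answer is known. Utev \cite{utev} proved that $\lambda(\mu_n,1)\to1$ whenever $\lambda(\mu,1)>0$. Johnson \cite{johnson} and Courtade \cite{courtade} gave quantitative versions, and Courtade showed that the sequence is monotone. Their arguments refine the subadditivity of the Poincar\'e constant under convolution \cite{bu}, which uses the translation invariance of the energy. With a weight, Arras \cite{arras} transfers Poincar\'e-type inequalities to normalized sums, but his weight changes with $n$. For a fixed non-constant weight we know of no earlier determination of the limit.

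Two other lines of work are close in spirit. The central limit theorem in R\'enyi divergence requires a global condition on the Laplace transform \cite{bcg}. Low temperature and mean-field limits of logarithmic Sobolev constants are given by Polyak--\L ojasiewicz constants \cite{cs,dgr}.

The note is organized in three parts. Section \ref{sect:tails} reduces the problem to a Hardy inequality on the tails of $\mu_n$. Section \ref{sect:decay} deals with $a<0$. For $a=-1$ and every standardized $\mu$, we prove that
$$
\lim_{n\to\infty}\lambda\Big(\mu_n,\frac1{1+bx^2}\Big)=
\begin{cases}1-b&\text{if }0<b\le b_\mu,\\ 1/(4bK_\mu^2)&\text{if }b>b_\mu,\end{cases}
\qquad b_\mu=\frac{1-\sqrt{1-K_\mu^{-2}}}2,
$$
for a constant $K_\mu\in[1,\infty]$. We compute $K_\mu$ from the Laplace transform when $\mu$ is a bounded perturbation of a log-concave law. Thus the transition in \eqref{eq:gauss} persists, but its position depends on the summands. In particular the limit differs from \eqref{eq:gauss} for $b\ge1/2$ as soon as $\mu$ has a non-zero third moment. For $-1<a<0$, the limit is the Gaussian one whenever $\lambda(\mu,w)>0$. Section \ref{sect:grow} deals with $a>0$, under the same assumption $\lambda(\mu,w)>0$. The limit is Gaussian for $a<1$, whereas a second term appears for $a=1$. For the standardized Cauchy distribution with $\beta>3/2$ this term is $b(\beta-1/2)^2$, so the formula found in \cite{bjm} for $\beta\le3/2$ reappears outside of that range.

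\section{Reduction to the tails}\label{sect:tails}

Below, $\|\cdot\|$ is the $L^2$ norm for the measure at hand, and $C$ is a constant which may change from line to line but does not depend on $n$, on $R$ or on the test function. We use three classical tools.

$\circ$ The IMS localization formula: if $\sum_j\chi_j^2=1$, then
\begin{equation}\label{eq:ims}
\sum_j\big((\chi_jf)'\big)^2=f'^2+f^2\sum_j\chi_j'^2 .
\end{equation}

$\circ$ Harris' inequality \cite{harris}: if $F$ is non-decreasing and $G$ is non-increasing in each of finitely many independent real variables, and both are square integrable, then $\ee[FG]\le\ee F\,\ee G$.

$\circ$ Hardy's inequality: if $\nu$ has a density $p$ with $\nu([x,\infty))\le\Theta(x)p(x)$ for $x>u$, and if $f\in\CC$ vanishes at $u$, then
\begin{equation}\label{eq:hardy}
\int_u^\infty f^2d\nu\le4\int_u^\infty\Theta^2f'^2d\nu .
\end{equation}
Indeed the left-hand side equals $2\int_u^\infty f(x)f'(x)\,\nu([x,\infty))\,dx$, and the Cauchy--Schwarz inequality applies.

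No regularity is assumed on $\mu$, so we first collect what is needed about its absolutely continuous part.

\begin{lem}\label{lem:local}
$(i)$ If $\nu$ is standardized and singular with respect to Lebesgue measure, there are uniformly bounded $f_k\in\CC$ such that $\|f_k'\|$ and $\|\sqrt w f_k'\|$ tend to $0$, while $\Var_\nu(f_k)$ and $\int xf_k^2d\nu$ stay above a positive constant. In particular $\lambda(\nu,w)=0$.

$(ii)$ If some $\mu_m$ is not singular, then for all $R,\vep>0$ we have $\mu_n\ge(1-\vep)\gamma$ on $[-R,R]$ for $n$ large enough.
\end{lem}

\begin{proof}
$(i)$ Choose $v>0$ with $\nu([v,\infty))>0$, and a compact set $E\subset(0,v)$ with $\nu(E)=0$ and Lebesgue measure $|E|>0$. Let $0\le g_k\le1$ be continuous, supported in $(0,v)$, equal to $1$ on $E$, and converging pointwise to $\ind_E$. Then $f_k(x)=\int_0^xg_k$ vanishes on $(-\infty,0]$ and is at least $|E|$ on $[v,\infty)$, which gives the claim.

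$(ii)$ By Prokhorov's theorem \cite{prokhorov}, the assumption implies that $\mu_n\to\gamma$ in total variation. Split $T_n/\sqrt n$ into two sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. Both converge in total variation to the centered Gaussian law of variance $1/2$, whose density we call $\varphi$. Their laws therefore dominate functions $g_1,g_2$ with $0\le g_j\le\varphi$ and $\|\varphi-g_j\|_{L^1(dx)}\to0$. Hence $\mu_n\ge(g_1*g_2)\,dx$, and
$$
\|\varphi*\varphi-g_1*g_2\|_\infty\le\|\varphi\|_\infty\big(\|\varphi-g_1\|_{L^1(dx)}+\|\varphi-g_2\|_{L^1(dx)}\big)\to0 .\qedhere
$$
\end{proof}

Part $(ii)$ provides compactness. Suppose that $f_n\in\CC$ and that $\int(f_n^2+wf_n'^2)\,d\mu_n$ is bounded. Then $f_n$ is eventually bounded in $H^1([-R,R])$ for each $R$. A subsequence thus converges locally uniformly, and weakly in $H^1_{\rm loc}$, to some function $f$. Along this subsequence,
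\begin{equation}\label{eq:comp}
\int wf'^2d\gamma\le\liminf_n\int wf_n'^2d\mu_n,\qquad \int\psi f_n^j\,d\mu_n\to\int\psi f^j\,d\gamma
\end{equation}
for $j=1,2$ and every continuous compactly supported $\psi$.

Let $h_R(\nu)$ be the infimum of $\int wf'^2d\nu/\int f^2d\nu$ over the $f\in\CC$ which vanish on $[-R,R]$ and have $\|f\|>0$, with $\inf\emptyset=\infty$. It is non-decreasing in $R$, and we set
$$
h=\lim_{R\to\infty}\liminf_{n\to\infty}h_R(\mu_n)\in[0,\infty].
$$
The next statement is modelled on Persson's description of the essential spectrum \cite{persson}.

\begin{prop}\label{prop:red}
We always have $\limsup_n\lambda(\mu_n,w)\le\lambda(\gamma,w)$. If some $\mu_m$ is not singular, then
$$
\liminf_{n\to\infty}\lambda(\mu_n,w)\ge\min\{\lambda(\gamma,w),h\}.
$$
\end{prop}

\begin{proof}
For $f\in\CC$, the functions $f$, $f^2$ and $wf'^2$ are bounded and continuous, so the first assertion follows from weak convergence.

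Let $\lambda_*$ be the lower limit. Along a subsequence, choose $f_n\in\CC$ with $\int f_nd\mu_n=0$, $\int f_n^2d\mu_n=1$ and $\int wf_n'^2d\mu_n\to\lambda_*$, converging to some $f$ as in \eqref{eq:comp}. Since $\int_{|x|>R}|f_n|\,d\mu_n\le1/R$, we have $\int f\,d\gamma=0$. Moreover $m:=\int f^2d\gamma\le1$.

Let $h'<h$ be a real number, and let $R\ge1$ be so large that $h_R(\mu_n)\ge h'$ for large $n$. Take smooth $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$ and $|\chi_j'|\le C/R$, such that $\chi_0=1$ on $[-R,R]$ and $\chi_0=0$ outside $[-2R,2R]$. Then $w(\chi_0'^2+\chi_1'^2)\le C\ind_{|x|\ge R}$. Multiply \eqref{eq:ims} for $f_n$ by $w$ and integrate against $\mu_n$. We bound the energy of $\chi_0f_n$ from below by Lemma \ref{lem:local}$(ii)$ and the Gaussian inequality, and that of $\chi_1f_n$ by the definition of $h_R$. In the limit $n\to\infty$,
$$
\lambda_*+C\int_{|x|\ge R}f^2d\gamma\ \ge\ \lambda(\gamma,w)\Var_\gamma(\chi_0f)+h'\Big(1-\int\chi_0^2f^2d\gamma\Big).
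$$
Letting $R\to\infty$ gives $\lambda_*\ge m\lambda(\gamma,w)+(1-m)h'$, and the result follows.
\end{proof}

All our assumptions are invariant under $x\mapsto-x$. To bound $h$ from below, it is therefore enough to consider functions which vanish on $(-\infty,R]$. We may also assume them non-decreasing, since $\int_{-\infty}^x|f'|$ dominates $|f|$ and has the same energy.

\section{Weighted Poincar\'e inequalities with decaying weights}\label{sect:decay}

In this section $a=-r$ with $0<r\le1$. We start with two estimates valid in this whole range. Let $\nu$ be standardized with $\lambda:=\lambda(\nu,w)>0$, and let $f\in\CC$. For $F=f/\sqrt w$ we have
$$
\sqrt w\,F'=f'+\frac{rbx}{1+bx^2}\,f,\qquad \Big|\frac{rbx}{1+bx^2}\Big|\le\frac{\sqrt b}2,\qquad \Big|\int F\,d\nu\Big|\le\sqrt{1+b}\,\|f\| .
$$
Applying \eqref{eq:wp} to $F$ thus gives
\begin{equation}\label{eq:conf}
\|f/\sqrt w\|\le\frac1{\sqrt\lambda}\|f'\|+\Big(\frac12\sqrt{\frac b\lambda}+\sqrt{1+b}\Big)\|f\| .
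\end{equation}

Next, let $D_n(u)$ be the infimum of $\int f'^2d\mu_n/\int f^2d\mu_n$ over the $f\in\CC$ vanishing on $(-\infty,u]$. Fix $q>1$ and take smooth functions $\chi_k$, $k\in\mathbb Z$, supported in $[q^k,q^{k+2}]$, with $\sum\chi_k^2=1$ and $\sum\chi_k'^2\le C_q/x^2$ on $(0,\infty)$. On this half-line, $w$ is non-increasing and at most $1$. So \eqref{eq:ims} shows that for $f\in\CC$ vanishing on $(-\infty,R]$,
\begin{equation}\label{eq:dyadic}
\int wf'^2d\mu_n\ge\Big(\inf_{u\ge R/q^2}w(q^2u)D_n(u)-\frac{C_q}{R^2}\Big)\int f^2d\mu_n .
\end{equation}

\subsection{The weight $1/(1+bx^2)$}

For a centered law $\nu$, let $K(\nu)$ be the least $K$ such that
\begin{equation}\label{eq:K}
\Big|\int xf^2d\nu\Big|\le2K\,\|f\|\,\|f'\|,\qquad f\in\CC,
\end{equation}
with $K(\nu)=\infty$ if there is none. This is the $W_1$ transport-information inequality of \cite{glwy}, tested on the identity function only; see \cite{liu} for the link between such inequalities and estimates like \eqref{eq:conf}. Integration by parts gives $K(\gamma)=1$. We define $K_\mu=\inf_nK(\mu_n)$.

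\begin{thm}\label{thm:gauss}
Let $\mu$ be any standardized law and $w(x)=1/(1+bx^2)$. Then $K(\mu_n)$ is non-increasing, $K_\mu\in[1,\infty]$, and
$$
\lim_{n\to\infty}\lambda(\mu_n,w)=\min\Big\{\lambda(\gamma,w),\frac1{4bK_\mu^2}\Big\}.
$$
Explicitly, with $b_\mu=\frac12\big(1-\sqrt{1-K_\mu^{-2}}\big)$, the limit is $1-b$ for $b\le b_\mu$ and $1/(4bK_\mu^2)$ for $b>b_\mu$.
\end{thm}

\begin{proof}
We begin with the monotonicity. By scaling, the constant of the law of $T_m$ is $mK(\mu_m)$. Let $m\le n$ with $K(\mu_m)<\infty$. We use exchangeability, then \eqref{eq:K} conditionally on $T_n-T_m$, then the Cauchy--Schwarz inequality:
$$
\big|\ee[T_nf(T_n)^2]\big|=\frac nm\big|\ee[T_mf(T_n)^2]\big|\le2nK(\mu_m)\,\|f(T_n)\|\,\|f'(T_n)\| .
$$
Hence $K(\mu_n)\le K(\mu_m)$. Linearizing \eqref{eq:K} around $f=1$ gives $|\int xg\,d\mu_n|\le K(\mu_n)\|g'\|$ for $g\in\CC$. Letting $g$ tend to the identity, we get $K(\mu_n)\ge1$.

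For the lower bound on the gap we may assume $K_\mu<\infty$. Then some $\mu_m$ is not singular, by Lemma \ref{lem:local}$(i)$. From \eqref{eq:K} we read $D_n(u)\ge u^2/(4K(\mu_n)^2)$ for $u>0$. Inserting this in \eqref{eq:dyadic},
$$
h_R(\mu_n)\ge\frac{R^2}{4q^4K(\mu_n)^2(1+bR^2)}-\frac{C_q}{R^2}.
$$
Let $n\to\infty$, then $R\to\infty$, then $q\downarrow1$. We obtain $h\ge1/(4bK_\mu^2)$, and Proposition \ref{prop:red} applies.

It remains to show that $\limsup\lambda(\mu_n,w)\le1/(4bK_\mu^2)$. Assume the contrary. The upper limit is at most $\lambda(\gamma,w)\le1/(4b)$, so there are $1<K_1<K_2<K_\mu$ such that $\lambda(\mu_n,w)\ge1/(4bK_1^2)$ along a subsequence, to which we now restrict. These $\mu_n$ are not singular. By \eqref{eq:conf} and the bound $w\le1$, they satisfy
\begin{equation}\label{eq:two}
\|xf\|\le2K_1\|f'\|+C\|f\|,\qquad\Var_{\mu_n}(f)\le C\|f'\|^2,\qquad f\in\CC .
\end{equation}
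Since $K(\mu_n)>K_2$, there is $f_n\in\CC$ with
$$
\|f_n\|=1,\qquad\Big|\int xf_n^2d\mu_n\Big|>K_2t_n,\qquad t_n:=2\|f_n'\| .
$$
By \eqref{eq:two}, $K_2t_n\le K_1t_n+C$, so $t_n$ is bounded. Also $t_n>0$, for otherwise $f_n$ would be constant $\mu_n$-almost everywhere and the integral would vanish.

Write $f_n=m_n+t_ng_n$ with $\int g_nd\mu_n=0$. Then $|m_n|\le1$ and $\|g_n'\|=1/2$, and both $\|g_n\|$ and $\|xg_n\|$ are bounded by \eqref{eq:two}. We may assume that $m_n\to m$, $t_n\to t$, and that $g_n\to g$ as in \eqref{eq:comp} with the weight $1$. In $L^2(\gamma)$ we then have $\|g'\|\le1/2$, $\|m+tg\|\le1$ and $\|xg\|<\infty$. The integrals of $|xg_n|$ and $|x|g_n^2$ over $\{|x|>R\}$ are at most $C/R$. Therefore
$$
\frac1{t_n}\int xf_n^2d\mu_n=\int x(2m_ng_n+t_ng_n^2)\,d\mu_n\longrightarrow\int x(2mg+tg^2)\,d\gamma=2\int g'(m+tg)\,d\gamma ,
$$
by Gaussian integration by parts. The right-hand side has modulus at most $1$, which contradicts $K_2>1$. The explicit form of the limit follows from \eqref{eq:gauss}.
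\end{proof}

\subsection{The constant $K_\mu$ and the Laplace transform}

Let $\Lambda(t)=\log\int e^{tx}d\mu$ and
$$
\kappa(\mu)=\sup_{t\ne0}\frac{\Lambda'(t)}t,
$$
with $\kappa(\mu)=\infty$ if $\Lambda$ is not finite everywhere. We say that $\mu$ is a \emph{bounded perturbation of a log-concave law} if it has a density $p$ with $M^{-1}p_0\le p\le Mp_0$, for some constant $M$ and some log-concave probability density $p_0$.

\begin{thm}\label{thm:kappa}
Every standardized law satisfies $K_\mu\ge\kappa(\mu)$. Equality holds if $\mu$ is a bounded perturbation of a log-concave law.
\end{thm}

\begin{proof}
Since $\kappa(\mu_n)=\kappa(\mu)$, the first assertion follows if $\kappa(\nu)\le K(\nu)$ for every standardized $\nu$. Let $K=K(\nu)<\infty$ and $t>0$. Take $\psi_N\in\CC$ with $0\le\psi_N'\le1$ and $\psi_N(x)=x$ on $[-N,N]$. With $f=e^{t\psi_N/2}$, inequality \eqref{eq:K} gives $\int(x-Kt)e^{t\psi_N}d\nu\le0$. The integrand is bounded from below by $-(|x|+Kt)e^{Kt^2}$, so Fatou's lemma yields $\int(x-Kt)e^{tx}d\nu\le0$. Thus the log-Laplace transform of $\nu$ is finite at $t$, with derivative at most $Kt$. The case $t<0$ is symmetric.

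For the second assertion we may assume $\kappa:=\kappa(\mu)<\infty$. We use the saddlepoint method \cite{daniels}. The tilted density $p_t(x)=e^{tx-\Lambda(t)}p(x)$ is within a factor $M^2$ of the corresponding tilt of $p_0$, which is log-concave. Their variances are then within a factor $M^2$ as well. For standardized log-concave laws, the density and the third absolute moment are bounded by universal constants. Hence, for the standardized version of $p_t$, the density is bounded by some $M_1$ and the third absolute moment by some $M_2$, both independent of $t$.

By \cite[Theorem 1.1]{bg}, under these two bounds the density of the normalized sum of $n$ independent copies is uniformly within $CM_1^2M_2/\sqrt n$ of the standard Gaussian density. Writing $q_{n,t}=p_t^{*n}$, we deduce that for large $n$,
$$
\sup_yq_{n,t}(y)\le(1+\vep_n)\,q_{n,t}\big(n\Lambda'(t)\big),\qquad t\in\rr,
$$
where $\vep_n\to0$ does not depend on $t$.

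Let $s>0$ with $\pp(T_n\ge s)>0$. There is $t>0$ with $n\Lambda'(t)=s$, and $t\ge s/(n\kappa)$ by the definition of $\kappa$. The density of $T_n$ is $q_n(y)=e^{n\Lambda(t)-ty}q_{n,t}(y)$, so
$$
\pp(T_n\ge s)\le(1+\vep_n)\,q_n(s)\int_s^\infty e^{-t(y-s)}dy\le(1+\vep_n)\frac{n\kappa}s\,q_n(s).
$$
After rescaling, \eqref{eq:hardy} applies to $\mu_n$ with $\Theta(x)=(1+\vep_n)\kappa/x$. Take $w=1/(1+x^2)$. Then $x^{-2}\le(1+R^{-2})w(x)$ for $x\ge R$, whence $h\ge1/(4\kappa^2)$. Since $\lambda(\gamma,w)=1/4$ and $\kappa\ge1$, Proposition \ref{prop:red} gives $\liminf\lambda(\mu_n,w)\ge1/(4\kappa^2)$. By Theorem \ref{thm:gauss} the limit is $1/(4K_\mu^2)$, so $K_\mu\le\kappa$.
\end{proof}

For bounded perturbations of log-concave laws, the Gaussian values \eqref{eq:gauss} are thus recovered for all $b$ if and only if $t\Lambda'(t)\le t^2$ on $\rr$. The necessity of this condition holds for every $\mu$. If $m_k$ denotes the $k$-th moment and $\Lambda$ is finite, then
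$$
\frac{\Lambda'(t)}t=1+\frac{m_3}2t+\frac{m_4-3}6t^2+O(t^3),
$$
so the condition fails if $m_3\ne0$ or $m_4>3$. This can happen with compact support: a standardized triangular law with density proportional to $x$ on $[0,1]$ has $1<K_\mu<\infty$. Here are three further examples, all understood after standardization.

$\circ$ \emph{Exponential power distributions}, with density proportional to $e^{-|x|^\alpha/\alpha}$. For $\alpha\ge2$ we have $K_\mu=1$. Indeed $m_{2k+2}/((2k+1)m_{2k})$ is a constant multiple of $\Gamma(z+2/\alpha)/\Gamma(z+1)$ at $z=(2k+1)/\alpha$. This is non-increasing in $z$, by the log-convexity of $\Gamma$, and the ratio equals $1$ for $k=0$. Comparing power series gives $\Lambda'(t)\le t$ for $t>0$. For $\alpha<2$ the tails are not subgaussian, so $K_\mu=\infty$.

$\circ$ \emph{The half-normal distribution}. The tilts of $|G|$, with $G$ standard Gaussian, are Gaussian laws restricted to a half-line. Their variance is at most $1$, and tends to $1$ as $t\to+\infty$. Dividing by $\Var(|G|)=1-2/\pi$ gives $K_\mu=\pi/(\pi-2)$. The transition moves from $1/2$ to $b_\mu\approx0.034$.

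$\circ$ \emph{A law with $\kappa(\mu)<\infty=K_\mu$}. Consider $N+U$, where $\pp(N=j)$ is proportional to $e^{-j^2}$ on $\mathbb Z$, and $U$ is independent of $N$ and uniform on $[-1/2,1/2]$. This law is subgaussian, so $\kappa(\mu)<\infty$, and $\lambda(\mu,1)>0$ by \eqref{eq:hardy}. Fix $n$. Let $(\pi_j)$ be the law of the sum of $n$ copies of $N$, and $B$ the density of the sum of $n$ copies of $U$. The sequence $e^{j^2/n}\pi_j$ is positive and $n$-periodic, so $\pi_{j+1}/\pi_j\to0$ as $j\to+\infty$. For $y\in(n/2-1,n/2)$, the density of the whole sum at $j+y$ is therefore $\pi_j(B(y)+o(1))$, uniformly in $y$. Translating by $j$ a fixed bump supported in this interval shows that $K(\mu_n)=\infty$. So some assumption is needed for the equality in Theorem \ref{thm:kappa}.

\subsection{Weights with slower decay}

The dependence on $\mu$ disappears as soon as $a>-1$.

\begin{thm}\label{thm:slow}
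Let $-1<a<0$ and let $\mu$ be standardized with $\lambda(\mu,w)>0$. Then $\lambda(\mu_n,w)\to\lambda(\gamma,w)$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:red} and Lemma \ref{lem:local}$(i)$, it suffices to show that $h=\infty$. Fix $u\ge16$ and set
$$
s=u\sqrt n,\qquad\ell=\frac s{8n},\qquad c=\max\{\ell^{1-2r},s^{1-2r}\},\qquad\psi(x)=\min(x,s).
$$
Then $\psi(x)\le\ell+c|x|^{2r}$, $\int\psi\,d\mu\le0$ and $\int\psi^2d\mu\le1$. Let $F\in\CC$, and write $F=m+G$ with $\int G\,d\mu=0$. Since $w\le1$, inequalities \eqref{eq:wp} and \eqref{eq:conf} give $\int(1+|x|^{2r})G^2d\mu\le C\|F'\|^2$. Expanding the square,
\begin{equation}\label{eq:onesite}
\int\psi F^2d\mu\le2|m|\,\|G\|+\int\psi G^2d\mu\le C\|F\|\,\|F'\|+\ell\|F\|^2+Cc\|F'\|^2 .
\end{equation}
Now let $f\in\CC$ be non-decreasing and zero on $(-\infty,s]$, with $\ee f(T_n)^2=1$. Put $t^2=\ee f'(T_n)^2$ and $\Psi=\sum_{i\le n}\psi(X_i)$. Applying \eqref{eq:onesite} in each variable and summing,
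$$
\ee[\Psi f(T_n)^2]\le Cnt+\frac s8+Ccnt^2 .
$$

To bound the left-hand side from below, let $U=\sum_{i\le n}\min(X_i,s/2)$ and $U_-=\max(-U,0)$. Suppose that $T_n\ge s$. Either all $X_i\le s$, and then $\Psi=T_n\ge s$, or some $X_i>s$, and then $\Psi\ge U+s/2$. In both cases $\Psi\ge s/2-U_-$. Moreover $|\ee U|\le n/(2s)$, because $(x-s/2)_+\le x^2/(2s)$, and $\Var(U)\le n$. Harris' inequality gives
$$
\ee[U_-f(T_n)^2]\le\ee U_-\le\frac n{2s}+\sqrt n\le\frac s8 .
$$
Altogether $s/4\le Cnt+Ccnt^2$, so that $nt^2\ge C^{-1}\min\{s^2/n,s/c\}$. Since $D_n(u)$ is the infimum of $nt^2$, this reads
$$
D_n(u)\ge C^{-1}\min\big\{u^2,\ u^{2r}n^{\min(r,1-r)}\big\},\qquad u\ge16 .
$$
For $R\ge64$, inequality \eqref{eq:dyadic} with $q=2$ then yields
$$
h_R(\mu_n)\ge C^{-1}\min\big\{R^{2-2r},\ n^{\min(r,1-r)}\big\}-\frac C{R^2}.
$$
As $0<r<1$, we get $h=\infty$.
\end{proof}

\section{Weighted Poincar\'e inequalities with growing weights}\label{sect:grow}

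For $a>0$, tensorization gives an inequality for $f(T_n)$ with the random weight $\sum_iw(X_i)$. This weight is not controlled by $T_n$, because large summands may cancel. The first lemma shows that such cancellations remain rare under any increasing change of density.

\begin{lem}\label{lem:cancel}
Let $Y_1,\dots,Y_k$ be independent centered variables whose sum $T$ has variance $n$. Let $R\ge1$ and $\ell=\sqrt{Rn}$. There is an event $B$, defined by a symmetric function of the $Y_i$, such that
$$
\ee[f(T)^2\ind_B]\le\frac{16}R\,\ee f(T)^2
$$
for all non-negative non-decreasing $f\in\CC$, and such that on $\{T\ge R\sqrt n\}\setminus B$,
$$
\sum_iY_i^2\le\Big(1+\frac2{\sqrt R}\Big)^2T^2,\qquad\sum_i\min(Y_i^2,\ell^2)\le\frac{4T^2}{\sqrt R},\qquad\sum_{|Y_i|>\ell}|Y_i|\le4T .
$$
\end{lem}

\begin{proof}
Let $\rho(x)=x^2$ for $|x|\le\ell$ and $\rho(x)=2\ell|x|-\ell^2$ otherwise. The function $\phi(x)=x-\rho(x)/(2\ell)$ is non-decreasing and $2$-Lipschitz. Set $B=\{\sum_i\phi(Y_i)<-\ell\}$. The sum $\sum_i\phi(Y_i)$ has mean at least $-n/(2\ell)\ge-\ell/2$ and variance at most $4n$, so $\pp(B)\le16/R$. Since $\ind_B$ is non-increasing in each variable, Harris' inequality gives the first claim.

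On $\{T\ge R\sqrt n\}\setminus B$ we have $\ell\le T/\sqrt R$ and
$$
Q:=\sum_i\rho(Y_i)\le2\ell(T+\ell)\le4\ell T .
$$
The last two bounds follow, since $\rho(x)\ge\min(x^2,\ell^2)$, and $\rho(x)\ge\ell|x|$ for $|x|>\ell$. Finally
$$
x^2=\rho(x)+(|x|-\ell)_+^2\le\rho(x)+\Big(\frac{\rho(x)}{2\ell}\Big)^2,
$$
whence $\sum_iY_i^2\le Q+(Q/2\ell)^2\le(T+2\ell)^2$.
\end{proof}

The second lemma replaces the random weight by a function of the sum.

\begin{lem}\label{lem:cut}
Let $Y_1,\dots,Y_k$ be independent, with laws $\nu_i$ and sum $T$. Let $v_i$ and $\omega$ be positive $C^1$ functions such that $\sqrt{v_i}$ and $\omega$ are $L$-Lipschitz and $\lambda(\nu_i,v_i)\ge1$. Put $W=\sum_iv_i(Y_i)$. Suppose that $f\in\CC$ and $\delta\in(0,1)$ satisfy
$$
\pp\big(f(T)\ne0\big)\le\delta,\qquad\ee\big[f(T)^2\ind_{W>\omega(T)^2}\big]\le\delta\,\ee f(T)^2 .
$$
Then for every $\vep\in(0,1]$,
$$
\Big(1-\delta-\frac{12L\sqrt\delta}\vep\Big)\|f(T)\|\le(1+\vep)\,\|\omega(T)f'(T)\| .
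$$
\end{lem}

\begin{proof}
Let $0\le\eta\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[1+\vep,\infty)$, with $|\eta'|\le2/\vep$. Set $Z=\sqrt W/\omega(T)$ and $G=f(T)\eta(Z)$. We have $|\partial_i\sqrt W|\le L$. Where $Z\le2$, it follows that $|\partial_iZ|\le3L/\omega(T)$, and so $\sum_iv_i(\partial_iZ)^2\le36L^2$. By tensorization of the variance and the triangle inequality,
$$
\sqrt{\Var(G)}\le\Big(\ee\sum_iv_i(Y_i)(\partial_iG)^2\Big)^{1/2}\le(1+\vep)\|\omega(T)f'(T)\|+\frac{12L}\vep\|f(T)\ind_{Z>1}\| .
$$
The last norm is at most $\sqrt\delta\,\|f(T)\|$. On the other hand $\pp(G\ne0)\le\delta$, so $\Var(G)\ge(1-\delta)\,\ee G^2\ge(1-\delta)^2\|f(T)\|^2$.
\end{proof}

For the endpoint $a=1$ we need the constants
$$
H(\nu)=\sup_{A>0}\lambda(\nu,A+x^2),\qquad H_\mu=\sup_nH(\mu_n)\in[0,\infty].
$$
Note that $H(\nu)$ is invariant under dilations of $\nu$.

\begin{thm}\label{thm:grow}
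Let $0<a\le1$ and let $\mu$ be standardized with $\lambda(\mu,w)>0$. Then
$$
\lim_{n\to\infty}\lambda(\mu_n,w)=
\begin{cases}\lambda(\gamma,w)&\text{if }0<a<1,\\ \min\{\lambda(\gamma,w),\,bH_\mu\}&\text{if }a=1.\end{cases}
$$
\end{thm}

\begin{proof}
Write $\lambda=\lambda(\mu,w)$ and $T=T_n$. By Lemma \ref{lem:local}$(i)$, $\mu$ is not singular, so Proposition \ref{prop:red} applies. Let $f\in\CC$ be non-decreasing and zero on $(-\infty,R\sqrt n]$, so that $\pp(f(T)\ne0)\le R^{-2}$. In both cases we shall use Lemma \ref{lem:cut} with
$$
\omega(t)^2=\theta\,n\,w(t/\sqrt n)
$$
for a suitable $\theta>0$. The Lipschitz constant of $\omega$ does not depend on $n$. For $g(x)=f(\sqrt nx)$, we have $\|\omega(T)f'(T)\|^2=\theta\int wg'^2d\mu_n$.

\smallskip
Consider first $0<a<1$, and fix any $\theta>0$. Take $Y_i=X_i$ and $v_i=w/\lambda$. On $\{T\ge R\sqrt n\}\setminus B$, Lemma \ref{lem:cancel} and H\"older's inequality give
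$$
\sum_{|X_i|\le\ell}|X_i|^{2a}\le n^{1-a}\Big(\frac{4T^2}{\sqrt R}\Big)^a,\qquad\sum_{|X_i|>\ell}|X_i|^{2a}\le n^{(1-2a)_+}(4T)^{2a}.
$$
Since moreover $n\le R^{-2a}n^{1-a}T^{2a}$ on this event,
$$
W\le C\Big(n+\sum_i|X_i|^{2a}\Big)\le C\big(R^{-a/2}+n^{-\min(a,1-a)}\big)\,n^{1-a}T^{2a}.
$$
For $R$ and $n$ large, this is at most $\theta b^an^{1-a}T^{2a}\le\omega(T)^2$. Lemma \ref{lem:cut} then applies with $\delta=16/R$ and $\vep=1$, and gives $h\ge1/(4\theta)$. As $\theta$ is arbitrary, $h=\infty$.

\smallskip
Now let $a=1$. We have $\lambda(\mu_n,w)=b\lambda(\mu_n,b^{-1}+x^2)\le bH_\mu$ for all $n$, and in particular $H_\mu>0$. It remains to prove that $h\ge bH_\mu$. Fix $0<H'<H_\mu$ and $\vep\in(0,1]$. Choose $m$ and $A$ such that the law of $T_m$ has gap at least $H'$ for the weight $A+x^2$.

Write $n=km+j$ with $0\le j<m$. The variables $Y_i$ are now the $k$ sums over consecutive blocks of length $m$, with weights $v_i=(A+x^2)/H'$, together with the $j$ remaining summands, with weights $v_i=w/\lambda$. Let $S$ be the sum of the squares of these $j$ summands. Then
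\begin{equation}\label{eq:W}
W\le\frac{An+\sum_iY_i^2}{H'}+\frac{m+bS}\lambda .
\end{equation}
Let $B$ and $B_0$ be the events given by Lemma \ref{lem:cancel} for the families $(Y_i)$ and $(X_i)$ respectively. Outside $B_0$ we have $\sum_iX_i^2\le9T^2$ whenever $f(T)\ne0$. Since $B_0$ is symmetric in the $X_i$, exchangeability gives
$$
\ee\Big[f(T)^2\,\ind_{B_0^c}\,\frac S{T^2}\Big]\le\frac{9m}n\,\ee f(T)^2 .
$$
Let $B_1=B\cup B_0\cup\{S>T^2/R\}$. By Markov's inequality, for $n\ge9mR^2$,
$$
\ee[f(T)^2\ind_{B_1}]\le\frac{33}R\,\ee f(T)^2 .
$$
On $\{T\ge R\sqrt n\}\setminus B_1$ we have $m\le n\le T^2/R^2$. So \eqref{eq:W} and Lemma \ref{lem:cancel} show that $W\le(1+\vep)T^2/H'$ there, provided $R$ is large enough, independently of $n$. With $\theta=(1+\vep)/(bH')$, this is at most $\omega(T)^2$.

We apply Lemma \ref{lem:cut} with $\delta=33/R$, its constant $L$ being independent of $n$ and $R$. Letting $n\to\infty$ and then $R\to\infty$, we get $h\ge bH'/(1+\vep)^3$. Finally let $\vep\downarrow0$ and $H'\uparrow H_\mu$.
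\end{proof}

For densities with power tails, $H_\mu$ depends only on the tail index.

\begin{thm}\label{thm:cauchy}
Let $\mu$ be standardized, with a positive continuous density $p$ such that $p(x)\sim c_\pm|x|^{-1-\tau}$ as $x\to\pm\infty$, where $c_\pm>0$ and $\tau>2$. Then $H_\mu=\tau^2/4$ and
$$
\lim_{n\to\infty}\lambda(\mu_n,1+bx^2)=\min\Big\{\lambda(\gamma,1+bx^2),\ \frac{b\tau^2}4\Big\}.
$$
In particular, for the standardized generalized Cauchy distribution of parameter $\beta>3/2$, the limit is $\min\{\lambda(\gamma,1+bx^2),\,b(\beta-1/2)^2\}$.
\end{thm}

\begin{proof}
Set $\Theta(x)=\mu([x,\infty))/p(x)$ for $x>0$ and $\Theta(x)=\mu((-\infty,x])/p(x)$ for $x<0$. This function is locally bounded and equivalent to $|x|/\tau$ at infinity. Hence, for any $0<H'<\tau^2/4$, there is $A$ with $4\Theta^2\le(A+x^2)/H'$. Applying \eqref{eq:hardy} to $f-f(0)$ on both half-lines gives $\lambda(\mu,A+x^2)\ge H'$. Thus $H_\mu\ge\tau^2/4$, and $\lambda(\mu,1+bx^2)>0$.

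Conversely, suppose that $\lambda:=\lambda(\mu_n,A+x^2)>\tau^2/4$ for some $n$ and $A$. Let $F=(A+x^2)^{\tau/4}$, which is $\mu_n$-integrable, and $F_N=NF/(N+F)$. We have $(A+x^2)F_N'^2\le(\tau^2/4)F_N^2$, so \eqref{eq:wp} gives
$$
\Big(1-\frac{\tau^2}{4\lambda}\Big)\int F_N^2\,d\mu_n\le\Big(\int F\,d\mu_n\Big)^2 .
$$
Letting $N\to\infty$, we get $\ee|T_n|^\tau<\infty$. By Jensen's inequality $\ee|X_1|^\tau<\infty$, which is false. So $H_\mu=\tau^2/4$, and Theorem \ref{thm:grow} gives the limit. The Cauchy case is $\tau=2\beta-1$.
\end{proof}

We end with two comments. First, both terms of the minimum in Theorem \ref{thm:cauchy} do occur. The classical Gaussian inequality and the test function $f(x)=x$ give $1\le\lambda(\gamma,1+bx^2)\le1+b$. Hence the limit is strictly below the Gaussian value for $b<4/\tau^2$, and equal to it for $b\ge4/(\tau^2-4)$.

Second, the results cover all the standardized exponential power distributions. For $0<\alpha<2$, inequality \eqref{eq:hardy} shows that $\lambda(\mu,w)>0$ with the exponent $a=1-\alpha$, which is the one indicated in \cite{bjm} for $\alpha\ge1$. For this weight the limit is the Gaussian constant, by Theorem \ref{thm:grow} if $\alpha<1$, by \cite{utev} if $\alpha=1$, and by Theorem \ref{thm:slow} if $1<\alpha<2$. For $\alpha\ge2$ we saw that $K_\mu=1$, so that both regimes of \eqref{eq:gauss} are obtained as limits along the central limit theorem.

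\begin{thebibliography}{99}

\bibitem{arras} B. Arras, Some notes on quantitative generalized CLTs with self-decomposable limiting laws by spectral methods, arXiv:2305.14995.

\bibitem{bcg} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, R\'enyi divergence and the central limit theorem, Ann. Probab. 47 (2019).

\bibitem{bg} S. G. Bobkov and F. G\"otze, Berry--Esseen bounds in local limit theorems, arXiv:2407.20744.

\bibitem{bl} S. G. Bobkov and M. Ledoux, Weighted Poincar\'e-type inequalities for Cauchy and other convex measures, Ann. Probab. 37 (2009).

\bibitem{bjm} M. Bonnefont, A. Joulin and Y. Ma, A note on spectral gap and weighted Poincar\'e inequalities for some one-dimensional diffusions, arXiv:1411.5982.

\bibitem{bu} A. A. Borovkov and S. A. Utev, On an inequality and a related characterisation of the normal distribution, Theory Probab. Appl. 28 (1984).

\bibitem{cs} S. Chewi and A. J. Stromme, The ballistic limit of the log-Sobolev constant equals the Polyak--\L ojasiewicz constant, preprint (2024).

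\bibitem{courtade} T. A. Courtade, Bounds on the Poincar\'e constant for convolution measures, arXiv:1807.00027.

\bibitem{daniels} H. E. Daniels, Saddlepoint approximations in statistics, Ann. Math. Statist. 25 (1954).

\bibitem{dgr} M. G. Delgadino, R. S. Gvalani and M. Rosenzweig, The mean-field limit of the log Sobolev constant, arXiv:2612.41399.

\bibitem{glwy} A. Guillin, C. L\'eonard, L. Wu and N. Yao, Transportation-information inequalities for Markov processes, Probab. Theory Related Fields 144 (2009).

\bibitem{harris} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960).

\bibitem{huguet} B. Huguet, Poincar\'e inequalities and integrated curvature-dimension criterion for generalised Cauchy and convex measures, arXiv:2302.02684.

\bibitem{johnson} O. Johnson, Convergence of the Poincar\'e constant, arXiv:math/0206227.

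\bibitem{liu} Y. Liu, A new characterization of quadratic transportation-information inequalities, Probab. Theory Related Fields 168 (2017).

\bibitem{nguyen} V. H. Nguyen, Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem, arXiv:1302.4589.

\bibitem{persson} A. Persson, Bounds for the discrete part of the spectrum of a semi-bounded Schr\"odinger operator, Math. Scand. 8 (1960).

\bibitem{prokhorov} Yu. V. Prokhorov, A local theorem for densities, Dokl. Akad. Nauk SSSR 83 (1952).

\bibitem{utev} S. A. Utev, An application of integrodifferential inequalities in probability theory, Siberian Adv. Math. 2 (1992).

\end{thebibliography}

\end{document}
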